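# A least-squares proof of the Bach–Jordan bound for spectral clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering rounds an eigensubspace of a similarity matrix $W$ to a partition. Bach and Jordan measure the quality of a partition $e$ by a cost function $J(W,e)$. They show that an exact minimizer $e(W)$ of this cost satisfies $d(e,e(W))\le 4\eta J(W,e)$, where $d$ compares partitions and $\eta$ is the ratio of the largest to the smallest degree, all degrees being positive. In this paper, we prove this bound in a few lines from Pythagoras' theorem. We write both $d$ and its degree-weighted version as sums of least-squares problems, and compare these problems without solving them. The same formula gives the interpretation of $J$ as a weighted $K$-means distortion. An example with two clusters shows that $4\eta$ cannot be replaced by a smaller function of $\eta$.

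## 1 Introduction

The output of spectral clustering depends discontinuously on the similarity matrix, which makes that matrix hard to learn from examples. Bach and Jordan [1] address this difficulty with a cost function $J(W,e)$ and two theorems. Their Theorem 1 identifies $J$ with a weighted $K$-means distortion. Their Theorem 2 bounds the clustering error by $4\eta J$, and so justifies learning $W$ by minimizing $J$. We treat the bound as the main result, but we prove both theorems.

Several earlier works bear on these results. The proof of the bound is deferred in [1] to a technical report [2], and the framework is developed further in [3]. The factor 4 comes from a standard triangle-inequality argument (see, e.g., [4, Lemma 5.3]). The real work lies in the factor $\eta$, which pays for passing from degree-weighted points to unweighted points. It can be obtained by calculating with the contingency table of two partitions. It also follows from a general inequality on principal angles, a recent proof of which appears in [5]. As for Theorem 1, the reading of $K$-means as a projection problem is well known [6, 7, 8], and we claim no new idea there.

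Our proof rests on one observation: the indicator vectors of a partition are orthogonal *whatever the weights of the points*. The weighted and unweighted distances can therefore be expanded along the same vectors and compared term by term. No cluster intersections, centroids or principal angles are needed. Section 2 contains the complete proofs, which use no result from the works cited. In Section 3, we show that the constant is optimal and compare the proof with the two other routes.

## 2 Spectral clustering and least squares

Let $W$ be a symmetric $P\times P$ matrix with nonnegative elements and positive row sums $d_1,\dots,d_P$, called degrees. We write
$$D=\operatorname{diag}(d_1,\dots,d_P),\qquad T=D^{1/2},\qquad \eta=\max_p d_p\big/\min_p d_p .$$
The columns of $U\in\mathbb R^{P\times R}$ are orthonormal eigenvectors for the $R$ largest eigenvalues of $D^{-1/2}WD^{-1/2}$; in case of ties, any fixed choice will do. We denote their span by $\mathcal U$, and the rows of $U$ by $u_1,\dots,u_P$.

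### 2.1 Partitions and cost function

A partition of $\{1,\dots,P\}$ into $R$ nonempty clusters $A_1,\dots,A_R$ is described by its indicator vectors $e=(e_1,\dots,e_R)$. Let $E$ be the matrix with these columns and let $\mathcal E$ be their span. A second partition $f$ has span $\mathcal F$.

For subspaces $\mathcal X,\mathcal Y$ of $\mathbb R^P$, with orthogonal projections $\Pi_{\mathcal X},\Pi_{\mathcal Y}$, let
$$\delta(\mathcal X,\mathcal Y)=\tfrac12\|\Pi_{\mathcal X}-\Pi_{\mathcal Y}\|_F^2 .$$
The cost function and the distance between partitions, defined in Eqs. (1) and (2) of [1], are
$$J(W,e)=\delta(\mathcal U,T\mathcal E),\qquad d(e,f)=\delta(\mathcal E,\mathcal F).$$

### 2.2 Distance between subspaces

The following elementary proposition expresses $\delta$ as a sum of relative least-squares errors.

**Proposition 1** *Let $\mathcal X$ and $\mathcal Y$ have dimension $R$. For any orthogonal basis $x_1,\dots,x_R$ of $\mathcal X$,*
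$$\delta(\mathcal X,\mathcal Y)=\sum_{r=1}^R\ \min_{y\in\mathcal Y}\frac{\|x_r-y\|^2}{\|x_r\|^2}. \tag{1}$$

**Proof** Expanding the square and using $\Pi_{\mathcal X}=\sum_r x_rx_r^\top/\|x_r\|^2$, we get
$$\delta(\mathcal X,\mathcal Y)=R-\operatorname{tr}\Pi_{\mathcal X}\Pi_{\mathcal Y}=\sum_r\frac{\|x_r\|^2-\|\Pi_{\mathcal Y}x_r\|^2}{\|x_r\|^2}.$$
By Pythagoras' theorem, the $r$-th numerator is the squared distance from $x_r$ to $\mathcal Y$. ∎

The two theorems of [1] correspond to two choices of basis in Eq. (1). Neither proof depends on the other.

### 2.3 Expanding along the eigenvectors

Choosing the columns of $U$ gives the weighted $K$-means distortion.

**Theorem 1 (Bach and Jordan)** *For any partition $e$ into $R$ nonempty clusters,*
$$J(W,e)=\min_{\mu_1,\dots,\mu_R\in\mathbb R^R}\ \sum_r\sum_{p\in A_r}d_p\,\|d_p^{-1/2}u_p-\mu_r\|^2 .$$

**Proof** Applied to the columns of $U$, Eq. (1) reads $J(W,e)=\min_{M\in\mathbb R^{R\times R}}\|U-TEM\|_F^2$. If $M$ has rows $\mu_1,\dots,\mu_R$ and $p\in A_r$, then row $p$ of $U-TEM$ is $u_p-d_p^{1/2}\mu_r$. Summing the squared norms of the rows gives the result. ∎

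### 2.4 Expanding along the indicator vectors

Choosing the indicator vectors gives the bound on the clustering error.

**Theorem 2 (Bach and Jordan)** *Let $e(W)$ minimize $J(W,\cdot)$ over the partitions into $R$ nonempty clusters. For every such partition $e$,*
$$d(e,e(W))\le 4\eta\,J(W,e).$$

**Proof** Let $f=e(W)$. The matrix $T$ multiplies every squared length by a factor between $\min_p d_p$ and $\max_p d_p$. Hence, for all $r$ and $y$,
$$\frac{\|e_r-y\|^2}{\|e_r\|^2}\le\eta\,\frac{\|Te_r-Ty\|^2}{\|Te_r\|^2}. \tag{2}$$
Minimize over $y\in\mathcal F$ and sum over $r$. The families $(e_r)$ and $(Te_r)$ are both orthogonal, since the clusters are disjoint. Thus Eq. (1) applies on both sides and gives
$$d(e,f)\le\eta\,\delta(T\mathcal E,T\mathcal F). \tag{3}$$
Now use $\|A-B\|_F^2\le2\|A\|_F^2+2\|B\|_F^2$, with $A=\Pi_{T\mathcal E}-\Pi_{\mathcal U}$ and $B=\Pi_{T\mathcal F}-\Pi_{\mathcal U}$, and then the minimality of $f$:
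$$d(e,f)\le2\eta\,\big(J(W,e)+J(W,f)\big)\le4\eta\,J(W,e). \tag{4}$$
∎

Minimality enters only in the last inequality. The first inequality in Eq. (4) therefore holds for any partition $f$, such as a local optimum of weighted $K$-means.

The numbers of clusters may also differ. If $\dim\mathcal X\le\dim\mathcal Y$, the expansion in Proposition 1 gives Eq. (1), summed over an orthogonal basis of $\mathcal X$, with the extra term $\frac12(\dim\mathcal Y-\dim\mathcal X)$. This term is nonnegative and is unchanged by $T$. Since $\eta\ge1$, expanding along the partition with fewer clusters again gives Eq. (3). Theorem 2 thus holds when $e$ and the minimization range over any common family of partitions.

## 3 Discussion of the bound

In this section, we check that the short argument loses nothing in the constant, and we identify the steps that it removes.

### 3.1 Optimality of the constant

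The following proposition places a point of low degree halfway between two clusters of high degree.

**Proposition 2** *Let $R=2$. For every real $\eta\ge1$ and integer $n\ge1$, there is a similarity matrix on $2n+1$ points, with degree ratio $\eta$, for which $J(W,\cdot)$ has exactly two minimizers $e,f$ among partitions into two clusters, up to relabeling. They satisfy*
$$J(W,e)=J(W,f)=\frac1{2(n\eta+1)},\qquad d(e,f)=\frac{2n+1}{(n+1)^2}.$$

The ratio $d(e,f)/J(W,e)$ tends to $4\eta$ as $n\to\infty$. No smaller function of $\eta$ is therefore valid in Theorem 2, whichever minimizer is selected.

**Proof** Let $g$ have $n$ components equal to $1$, $n$ equal to $-1$, and one equal to $0$. Set $d_p=\eta$ if $g_p\ne0$ and $d_p=1$ otherwise, and let
$$W_{pq}=d_pd_q(1+g_pg_q)/(2n\eta+1).$$
This matrix is symmetric and nonnegative. Since $\sum_q d_qg_q=0$, its row sums are the $d_p$, and $Tg$ is orthogonal to $T\mathbf 1$, where $\mathbf 1$ is the vector of ones. The matrix $T^{-1}WT^{-1}$ is a positive multiple of $(T\mathbf 1)(T\mathbf 1)^\top+(Tg)(Tg)^\top$, so $T\mathbf 1,Tg$ is an orthogonal basis of $\mathcal U$. For any partition $e$ we have $T\mathbf 1\in T\mathcal E$, and Eq. (1) gives
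$$2n\eta\,J(W,e)=\min_{\mu_1,\mu_2\in\mathbb R}\sum_r\sum_{p\in A_r}d_p(g_p-\mu_r)^2 .$$

If some cluster contains both signs, the right side is at least $\min_\mu\eta\big((1-\mu)^2+(1+\mu)^2\big)=2\eta$. Otherwise the partition separates the signs, and the zero point joins one side or the other. For these two partitions, the right side is
$$\min_\mu\big(n\eta(1-\mu)^2+\mu^2\big)=n\eta/(n\eta+1)<1 .$$
They are thus the only minimizers, and they have the stated cost. Their clusters intersect in sets of sizes $n$, $n$, $1$ and $0$, so
$$d(e,f)=2-\sum_{r,s}\frac{(e_r^\top f_s)^2}{\|e_r\|^2\|f_s\|^2}=2-\frac{2n}{n+1}-\frac1{(n+1)^2}=\frac{2n+1}{(n+1)^2}.\qquad∎$$

### 3.2 Comparisons

We know of two other routes to Theorem 2. Both end with the standard step in Eq. (4), so the difference lies in the proof of Eq. (3).

**Contingency tables.** Set $m_{rs}=e_r^\top Df_s$, with marginals $a_r=\sum_s m_{rs}$ and $b_s=\sum_r m_{rs}$. One computes the weighted distance in closed form and rearranges it:
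$$\delta(T\mathcal E,T\mathcal F)=R-\sum_{r,s}\frac{m_{rs}^2}{a_rb_s}=\sum_{r,s}\frac{m_{rs}(b_s-m_{rs})}{a_rb_s}.$$
Bounding the four factors separately gives only $\eta^2$. To reach $\eta$, one recognizes $m_{rs}(b_s-m_{rs})/b_s$ as a value of $xy/(x+y)$, and uses the monotonicity and homogeneity of this function. As we recall it, the argument of Bach and Jordan [2, 3] is of this kind, and we credit them with the plan of proving Eq. (3) and then Eq. (4). We were unable to consult the text of their proof, so our comparison is with the calculation displayed here.

For fixed $r$, the last sum over $s$ is the value of the $r$-th least-squares problem in Eq. (1). This route therefore evaluates a minimum and then has to recover its monotonicity in the weights from the resulting formula. If the minimum is left unevaluated, monotonicity is immediate. The table, the rearrangement and the auxiliary function all disappear.

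**Principal angles.** In work on model reduction, Alber, Bachmayr, Scheichl and Yang [5, Proposition 5.7] prove the following. A linear isomorphism with condition number $\kappa$ changes the sine of each principal angle between two subspaces of equal finite dimension by a factor between $1/\kappa$ and $\kappa$. Since $\delta$ is the sum of the squared sines and $T$ has condition number $\sqrt\eta$, this implies Eq. (3).

Their result is more general than Eq. (3), and it is the closest in spirit to our argument, because it also reduces to bounding a ratio of norms as in Eq. (2). It requires the description of principal angles by singular values, together with their variational characterization. That machinery deals with the fact that a general map does not preserve the orthogonality of a given basis. A diagonal map does preserve the orthogonality of indicator vectors, so here Pythagoras' theorem suffices.

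## 4 Conclusion

We have derived both theorems of Bach and Jordan from one least-squares formula for the distance between subspaces. Expanded along the eigenvectors, the formula is the weighted $K$-means distortion. Expanded along the indicator vectors, it reduces the error bound to the fact that the degrees lie between their minimum and their maximum. The resulting constant $4\eta$ is optimal, already for two clusters.
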